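\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
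\newcommand{\PRhat}{\widehat{\PR}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}
\newcommand{\SOOP}{\texttt{SOOP}}
\newcommand{\MOOP}{\texttt{MOOP}}

\title{Increment Entropy Determines the Minimax Rate of Performative Risk Minimization for Every Loss Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax simple regret of performative risk minimization under a Wasserstein-sensitive distribution map, up to logarithmic factors, for every class of Lipschitz losses on $[0,1]^m$. Existing guarantees pay for the Rademacher complexity of the loss once in each near-optimal cell. We show that the rate is instead governed by a two-scale entropy of the increments of the loss. A parameter-free tree search attains this rate, and no algorithm beats it even when all parameters are known. For $s$-H\"older losses and near-optimality dimension $d$, the rate is $T^{-1/\max\{d+2,(d+m)/s\}}$, whereas the algorithm \SOOP{} of Park et al.\ (2024) can have regret of order $T^{-1/(d+m/s)}$. The gap in sample size can be nearly quadratic, and a polynomial gap persists for nonsmooth convex losses.
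\end{abstract}

\section{Introduction}

A price changes the demand it is meant to serve, and a classifier changes the population it is meant to classify. \citet{perdomo} model such effects by a \emph{distribution map}: a decision $\theta$ produces data $z\sim\cD(\theta)$. The learner knows a loss $f$ and seeks a minimizer $\thetaPO$ of the \emph{performative risk}
$$\PR(\theta)=\bbE_{z\sim\cD(\theta)}[f(\theta,z)].$$
The map is unknown and can be sampled only by deploying decisions. The learner therefore has to explore the map, and it also has to estimate the means of many loss functions from finite samples. This paper determines how the two costs combine.

\subsection{Existing Guarantees for Performative Risk Minimization}

Suppose that $f$ is $L_z$-Lipschitz in $z$ and that $\cD$ is $\varepsilon$-sensitive in the Wasserstein distance. \citet{jagadeesan} observed that a sample from $\cD(\theta)$ then evaluates all decisions near $\theta$, however irregular $f$ is in $\theta$. \citet{park} turned this observation into a tree search, \SOOP, that needs no problem parameters. Let $d$ be the near-optimality dimension, and let $\mathfrak C=1+\mathfrak C^*(f)$, where $\mathfrak C^*(f)$ is the normalized Rademacher complexity of the loss. In the high-noise regime, their bound on the simple regret after $T$ deployments is
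\begin{equation}\label{eq:soop}
\tilde O\left(\frac{\mathfrak C}{\sqrt T}+\left(\frac{(L_z\varepsilon)^d\,\mathfrak C^2}{T}\right)^{\frac1{d+2}}\right).
\end{equation}
To reach accuracy $\Delta$, this bound visits $(L_z\varepsilon/\Delta)^d$ cells and solves a complete learning problem, of cost $\mathfrak C^2/\Delta^2$, in each. The bound of \citet{jagadeesan} has the same product form.

\citet{park} note that $\mathfrak C^*(f)$ can be very large, and they remove the need to know it. They still pay for it in every cell. For smooth or convex losses of high-dimensional data it can even be infinite. This leads to the following question.
\begin{quote}
\emph{For a given class of losses, how much of the learning problem has to be solved again in each cell?}
\end{quote}

\subsection{Our Contributions}

Let $\cF$ be a class of functions of $z\in[0,1]^m$. Its \emph{increment entropy} $\cE(r,a)$ is the logarithm of the largest number of members such that any two of them differ by more than $a$ in some increment $g(z)-g(z')$ with $\|z-z'\|_\infty\le r$. This quantity answers the question for every class.

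\begin{theorem}[Characterization, Informal]
For every nontrivial class $\cF$ of Lipschitz functions, the minimax simple regret for losses drawn from $\cF$ is, up to logarithmic factors,
$$\sup_{r,a\in(0,1]}\ \min\left\{a,\ \sqrt{\frac{a^2\cE(r,a)}{T}}+\left(\frac{(\varepsilon a/r)^d\,a^2\cE(r,a)}{T}\right)^{\frac1{d+2}}\right\}.$$
It is attained by an algorithm that is given only the loss and the budget $T$.
\end{theorem}

The expression has the shape of \eqref{eq:soop}, with the slope $a/r$ in place of $L_z$ and with $a^2\cE(r,a)$ in place of $\mathfrak C^2$. The difference is that slope and complexity are now measured \emph{at the same scale}. The part of a loss that is hardest to learn often has a small slope. Its mean then varies slowly with the deployed decision, so it can be learned once, high in the tree, and shared by many cells.

\begin{theorem}[Rates and Separation, Informal]
Fix a small $\varepsilon>0$, and write a worst-case regret as $T^{-1/p}$ up to logarithmic factors. Then the exponent $p$ is as follows.
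\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Loss as a function of $z$ & Minimax exponent & Exponent of \SOOP\\\hline
Lipschitz & $\max\{d+2,\ d+m\}$ & at least $d+m$\\
$s$-H\"older, $s\ge1$ & $\max\{d+2,\ \frac{d+m}{s}\}$ & at least $d+\frac ms$\\
convex and Lipschitz, $m\ge2$ & $\max\{d+2,\ \frac{d+m}{2},\ d+\frac{m-1}{2}\}$ & at least $d+\frac m2$
\end{tabular}
\end{center}
\end{theorem}

Thus the product form is necessary for general Lipschitz losses. In contrast, \SOOP{} is polynomially suboptimal for H\"older losses whenever $s>1$ and $m>2s$, and for convex losses whenever $m\ge5$. For example, when $d=4$, $m=8$ and $s=2$, the optimal rate is $T^{-1/6}$, the same as for a single loss function, while \SOOP{} can incur $T^{-1/8}$.

These are statistical results about rich loss classes. Our algorithm uses nets of the class, and we do not claim that it is computationally efficient. Like \citet{jagadeesan} and \citet{park}, we assume no regularity of $f$ in $\theta$, and our lower bounds use this freedom.

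\section{Related Work}

\subsection{Performative Prediction and Optimistic Optimization}

The closest results are the upper bounds of \citet{jagadeesan} and \citet{park}. Later learning-theoretic work gives generalization bounds for classification under structured shifts \citep{kirev} and for retraining \citep{rodemann}. The recent lower bounds of \citet{anagnostides} and \citet{farina} concern performatively stable solutions. We know of no earlier characterization of the sample complexity of performative optimality for a general loss class.

Our search proceeds depth by depth and keeps a prescribed number of cells, as in \citet{bartlett} and \citet{park}. Running several schedules and validating their outputs follows \citet{grill} and \citet{shang}. For finitely many arms observed in groups, \citet{chen} show that a separate learning cost must be paid for each group. This is a discrete analogue of the product form.

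\subsection{Nonparametric Estimation}

\citet{benezet} estimate Wasserstein-Lipschitz conditional distributions from passive data, with Lipschitz test functions. \citet{tang} obtain minimax rates for H\"older test functions when the conditional density is smooth, using a wavelet expansion whose levels are estimated separately. Our H\"older rate has a two-term form similar to theirs. However, we assume no density, treat arbitrary classes, and study adaptive optimization, for which a lower bound on estimation is not sufficient.

Several of our tools are classical. We use chaining \citep{dudley}, the principle of multilevel Monte Carlo \citep{giles}, and a variant of adaptation by intersecting confidence intervals \citep{lepski,goldenshluger}. The lower bound uses a counting argument of \citet{alon} and soft covering by random codes \citep{wyner}.

\section{Preliminaries: Loss Classes and Increment Entropy}\label{sec:prelim}

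We work in the data-driven setting of \citet{park}. The decision domain is $\Theta=[0,1)^D$ with the Euclidean norm. A \emph{cell} of depth $h$ is a half-open dyadic cube of side $2^{-h}$. The data domain is $\cZ=[0,1]^m$ with the sup norm, which defines Lipschitz constants and the 1-Wasserstein distance $\cW$. Each deployment of $\theta$ returns $m_0$ independent samples from $\cD(\theta)$. After at most $T$ deployments the learner outputs $\theta_T$, and its \emph{regret} is $\PR(\theta_T)-\PR(\thetaPO)$. We assume that $\thetaPO$ exists and that the infima and selections below are measurable.

\begin{assumption}[$\varepsilon$-sensitivity]\label{as:sens}
For some $\varepsilon,\alpha\in(0,1]$, we have $\cW(\cD(\theta),\cD(\theta'))\le\varepsilon\|\theta-\theta'\|^\alpha$ for all $\theta,\theta'$.
\end{assumption}

An exponent $\alpha>1$ would force the map to be constant. Distributions induced by two decisions in one cell of depth $h$ are within distance
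$$\omega_h=\varepsilon D^{\alpha/2}2^{-\alpha h}.$$
We will repeatedly use that the means of an $L$-Lipschitz function under $P$ and $P'$ differ by at most $L\,\cW(P,P')$.

\begin{assumption}[loss class]\label{as:loss}
The class $\cF$ consists of $L_z$-Lipschitz functions on $\cZ$ and contains the zero function. The loss $f$ takes values in $[0,1]$, and each section $f(\theta,\cdot)$ belongs to $\cF+\bbR$, that is, it is a member of $\cF$ plus a constant.
\end{assumption}

Every $[0,1]$-valued loss that is $L_z$-Lipschitz in $z$ satisfies this assumption with $\cF_f=\{0\}\cup\{f(\theta,\cdot):\theta\in\Theta\}$.

\begin{assumption}[near-optimality dimension]\label{as:dim}
Let $\nu=(2\sqrt D)^\alpha L_z\varepsilon$ and $d\in(0,D/\alpha]$. For each $h\ge0$, at most $2^{\alpha dh}$ cells of depth $h$ have $\inf\PR\le\PR(\thetaPO)+6\nu2^{-\alpha h}$.
\end{assumption}

This says precisely that the $(\nu,2^{-\alpha},1)$-near-optimality dimension used by \citet{park} is at most $d$. The \emph{minimax regret} of the class is
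$$\mathfrak R_T(\cF)=\sup_f\ \inf_{\text{algorithm}}\ \sup_{\cD}\ \bbE\left[\PR(\theta_T)-\PR(\thetaPO)\right],$$
subject to Assumptions \ref{as:sens}--\ref{as:dim}. The algorithm in this definition may be randomized and may depend on $f,\varepsilon,\alpha$ and $d$.

\begin{definition}[increment entropy]
For $r\in(0,1]$, consider the seminorm
$$|g|_r=\sup\{g(z)-g(z'):z,z'\in\cZ,\ \|z-z'\|_\infty\le r\}.$$
A set of functions is \emph{$(r,a)$-separated} if $|g-g'|_r>a$ for any two distinct members. The \emph{increment entropy} $\cE(r,a)$ is the natural logarithm of the largest size of an $(r,a)$-separated subset of $\cF$.
\end{definition}

The entropy is finite by the Arzel\`a--Ascoli theorem. It is nondecreasing in $r$ and nonincreasing in $a$. Since $|g-g'|_r\le2L_zr$ on $\cF$,
\begin{equation}\label{eq:slope}
\cE(r,a)>0\quad\Longrightarrow\quad a<2L_zr\ \text{ and }\ \cE(r,a)\ge\log2.
\end{equation}
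Our rate $\Phi$ is defined by
$$\phi(r,k)=\min\left\{1,\ \sqrt{\frac kT}+\left(\frac{(\varepsilon/r)^dk}{T}\right)^{\frac1{d+2}}\right\},\qquad
\Phi=\phi(1,1)+\sup_{r,a\in(0,1]}a\,\phi\big(r,\cE(r,a)\big).$$
If $\cF$ has a nonconstant member, then the term $\phi(1,1)$ changes $\Phi$ by at most a constant factor depending on $\cF$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m,D,\alpha,d,m_0,L_z$ and may change from line to line.

\section{A Multilevel Parameter-Free Algorithm}\label{sec:upper}

The algorithm works with the class $\cF_f$. Its increment entropy is at most that of any class satisfying Assumption~\ref{as:loss}, so we take $\cF=\cF_f$ in this section and in Appendix~\ref{app:upper}.

We first split the loss into components whose slope and complexity are controlled together. Let $J=\lceil\log_2T\rceil$. Let $\cK$ be the set of pairs $\kappa=(r,a)=(2^{-j},2^{-i})$ with integers $0\le j<J$ and $1\le i\le J$ such that $\cE(r,a)>0$.

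\begin{lemma}\label{lem:decomp}
There are functions $f_\kappa$ on $\Theta\times\cZ$ for $\kappa=(r,a)\in\cK$, depending only on $f$ and $T$, such that
\begin{enumerate}
\item[(i)] $|f_\kappa|\le6a$, and each section $f_\kappa(\theta,\cdot)$ is $(9ma/r)$-Lipschitz;
\item[(ii)] $f_\kappa$ has at most $e^{2\cE(r,a)}$ distinct sections;
\item[(iii)] $|f(\theta,z)-f(\theta,0)-\sum_{\kappa}f_\kappa(\theta,z)|\le(L_z+2J)/T$ for all $\theta,z$.
\end{enumerate}
\end{lemma}

After $n$ deployments of one decision, we assign to the component $f_\kappa$ the confidence width
$$\zeta_\kappa(n)=12a\sqrt{\frac{\cE(r,a)+2J}{m_0n}}.$$
A shallow ancestor of a cell has many samples, but its distribution may be far from that of the cell. A deep ancestor has the opposite properties. The best ancestor depends on $\kappa$ and on the unknown sensitivity. Algorithm~\ref{alg} avoids choosing one. Each cell inherits its parent's estimate of each component and moves it only as far as its own data require.

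\begin{algorithm}[t]
\caption{Multilevel Optimistic Optimization with Performative Feedback (\MOOP)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} budget $T$, loss $f$. Set $Q=\lfloor T/(4DJ^3)\rfloor$.
\STATE \emph{Exploration phase}
\FOR{$\gamma\in\{1/J,2/J,\dots,D\}$}
\STATE Set $H_\gamma=\lfloor(\log_2Q)/\gamma\rfloor$, $\cL_0=\{\Theta\}$, and $x_{-1,\kappa}\equiv0$ for all $\kappa\in\cK$.
\FOR{$h=0$ {\bfseries to} $H_\gamma$}
\FOR{each cell in $\cL_h$}
\STATE Deploy its center $n_h=\lfloor Q2^{-\gamma h}\rfloor$ times.
\STATE For $\theta$ in the cell and $\kappa\in\cK$, let $\hat\mu_{h,\kappa}(\theta)$ be the mean of $f_\kappa(\theta,\cdot)$ over this batch.
\STATE Let $x_{h,\kappa}(\theta)$ be the point of the interval $[\hat\mu_{h,\kappa}(\theta)\pm\zeta_\kappa(n_h)]$ nearest to $x_{h-1,\kappa}(\theta)$.
\STATE Set $\PRhat_h(\theta)=f(\theta,0)+\sum_\kappa x_{h,\kappa}(\theta)$.
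\ENDFOR
\STATE Record as a candidate a decision minimizing $\PRhat_h$ over $\bigcup\cL_h$ to within $1/T$.
\STATE Let $\cL_{h+1}$ consist of the $\lfloor2^{\gamma(h+1)}\rfloor$ children of cells in $\cL_h$ with the smallest values of $\inf\PRhat_h$, or of all children if there are fewer.
\ENDFOR
\ENDFOR
\STATE \emph{Cross-validation phase}
\STATE Deploy each candidate $Q$ times, and {\bfseries return} the one with the smallest average loss.
\end{algorithmic}
\end{algorithm}

The \emph{clean event} is the event that every sample mean $\hat\mu_{h,\kappa}(\theta)$ is within $\zeta_\kappa(n_h)$ of the mean under the deployed distribution, and that every cross-validation average is within $\sqrt{2J/Q}$ of the corresponding performative risk. The key estimate is the following.

\begin{lemma}\label{lem:estimate}
Assume the clean event, and consider the run with $\gamma=\lceil\alpha dJ\rceil/J$. For every $h\le H_\gamma$ and every $\theta\in\bigcup\cL_h$,
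$$|\PRhat_h(\theta)-\PR(\theta)|\le L_z\omega_h+\xi,\qquad\text{where }\xi=CJ^4\Phi.$$
\end{lemma}

The coefficient of $\omega_h$ is exactly $L_z$, although the Lipschitz constants of the components may sum to much more. This is what allows us to use the near-optimality dimension of \citet{park} without changing its constants.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:sens}--\ref{as:dim} hold, $T\ge2$ and $Q\ge1$. Then Algorithm~\ref{alg} makes at most $T$ deployments, and with probability at least $1-1/T$,
$$\PR(\theta_T)-\PR(\thetaPO)\le C\,\Phi\log^4T.$$
In particular, $\mathfrak R_T(\cF)\le C\,\Phi\log^4T$.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. They use the geometry of $\Theta$ only through the bound $\omega_h$. They therefore also cover decisions $(\theta,w)$ in which only $\theta$ affects the distribution, while $w$ ranges over an arbitrary set, such as a nonparametric family of predictors. This is a natural source of rich loss classes.

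\section{A Matching Lower Bound for Every Loss Class}\label{sec:lower}

To leave room for additive constants, we normalize the members of $\cF$ to take values in $[0,1/8]$. We also assume that $\varepsilon\le\varepsilon_0:=\min\{1,1/(13(2\sqrt D)^\alpha L_z)\}$.

It is not enough to show that the best decision in a cell is hard to learn. An algorithm might discard most cells by a cheap test and solve the learning problem only in the winner. We must show that it is already hard to tell \emph{whether} a cell contains a good decision.

\begin{definition}[hard pair]\label{def:hard}
A \emph{$(\Delta,w,n)$-hard pair} consists of two nonempty finite lists $\cU,\cV$ of distributions on $\cZ$ for which there are a distribution $P_0$ and a nonempty finite set $\cG\subseteq\cF+\bbR$ of $[-\frac14,\frac14]$-valued functions such that
\begin{enumerate}
\item[(a)] $\cW(P,P_0)\le w$ for every $P$ in $\cU$ or $\cV$;
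\item[(b)] $\min_{g\in\cG}\bbE_Pg\le-\Delta$ for $P\in\cU$, and $\min_{g\in\cG}\bbE_Pg\ge\Delta$ for $P\in\cV$;
\item[(c)] the averages of $P^{\otimes\lfloor n\rfloor}$ over $\cU$ and over $\cV$ are within total variation distance $1/4$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
If a $(\Delta,w,n)$-hard pair exists and $T\le c\,n\max\{1,(\varepsilon/w)^d\}$, then $\mathfrak R_T(\cF)\ge\Delta/4$.
\end{lemma}

To construct hard pairs, we find an approximate cube among the increments of the class.

\begin{lemma}\label{lem:cube}
Let $r,a\in(0,1]$ with $\cE(r,a)>0$. There are an integer $k\ge c\,\cE(r,a)/\log^3(2/a)$, a number $b\ge a/8$, points $z_i^\pm\in\cZ$ with $\|z_i^+-z_i^-\|_\infty\le r$, and numbers $t_i\in\bbR$ and $b_i\in[b,2b]$ for $1\le i\le k$, with the following property. For each $u\in\{-1,1\}^k$, some $g_u\in\cF$ satisfies
\begin{equation}\label{eq:cube}
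\big|g_u(z_i^+)-g_u(z_i^-)-(t_i-u_ib_i)\big|\le b/16\qquad\text{for all }i.
\end{equation}
\end{lemma}

We then draw two random codes from the cube and include only the losses indexed by the first. The distribution of a cell is tilted toward a codeword. The cell contains a good decision exactly when that codeword belongs to the first code, and a small sample does not reveal which code was used.

\begin{lemma}\label{lem:code}
In the situation of Lemma~\ref{lem:cube}, suppose that $kb^2\ge512$. Then for each $\tau\in(0,1]$ there is a $\big(\tau b/16,\ \tau r,\ k/(128\tau^2)\big)$-hard pair.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\cF$ be any class of $L_z$-Lipschitz functions $\cZ\to[0,1/8]$ that contains zero and a nonconstant function $g^\circ$. For all $T\ge2$ and $\varepsilon\le\varepsilon_0$,
$$\mathfrak R_T(\cF)\ge c\,\Phi/\log^{3/2}T,$$
where $c$ may also depend on $|g^\circ|_1$.
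\end{theorem}

The proofs are in Appendix~\ref{app:lower}. Theorems \ref{thm:upper} and \ref{thm:lower} together show that knowing $\varepsilon$, $\alpha$ and $d$ is worth at most a polylogarithmic factor, for every class.

\section{Examples and Separation from \SOOP}\label{sec:examples}

For $e\ge0$, we say that $\cF$ has \emph{exponent} $p_e$ if
$$\cE_e(a):=\sup_{r\in(0,1]}r^{-e}\,\cE(r,a)\asymp a^{-p_e}\qquad\text{as }a\to0.$$
Thus $p_0$ is the usual sup-norm entropy exponent of the class modulo constants.

\begin{corollary}\label{cor:poly}
If $\cF$ has exponents $p_0$ and $p_d$, then, with constants that also depend on $\cF$,
$$\Phi\asymp T^{-1/\max\{2,\,p_0\}}+(\varepsilon^d/T)^{1/\max\{d+2,\,p_d\}}.$$
\end{corollary}

Taking $r=1$ and using \eqref{eq:slope} gives $p_0\le p_d\le p_0+d$. If $p_0\le2$, then the dependence of \eqref{eq:soop} on $T$ and $\varepsilon$ is optimal. If $p_0>2$, then the product form corresponds to the exponent $d+p_0$, and it is optimal exactly when $p_d=p_0+d$.

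We compute the exponents for two classes of functions $\cZ\to[0,1/8]$. For $s\ge1$, the class $\cH^s$ consists of the functions whose partial derivatives of order at most $l=\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of order $l$ are $(s-l)$-H\"older with constant $1$. The class $\cC$ consists of the convex $1$-Lipschitz functions. We take $L_z=m$ and $L_z=1$, respectively, and constants may now depend on $s$.

\begin{proposition}\label{prop:examples}
For every $e\ge0$,
$$p_e(\cH^s)=\max\left\{e,\ \frac{e+m}{s}\right\},\qquad p_e(\cC)=\max\left\{\frac{e+m}{2},\ e+\frac{m-1}{2}\right\}\quad(m\ge2).$$
\end{proposition}

The classes $\cH^2$ and $\cC$ have the same exponent $p_0=m/2$, yet their minimax rates differ when $d>1$ and $m\ge6$. Ordinary metric entropy therefore does not determine the rate. The difference arises because a convex function can have a sharp kink along a complicated hypersurface.

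Finally, we show that the exponent $d+p_0$ is a property of \SOOP{} itself and cannot be improved by a sharper analysis.

\begin{theorem}\label{thm:soop}
Let $\cF=\cH^s$, or let $\cF=\cC$ and $s=2$. Let $T$ be large enough for \SOOP{} to be defined, and let $T^{-s/m}\le\varepsilon\le\varepsilon_0$. There is an instance satisfying Assumptions \ref{as:sens}--\ref{as:dim}, with $\mathfrak C^*(f)<\infty$, on which the output of \SOOP{} satisfies
$$\PR(\theta_T)-\PR(\thetaPO)\ge c\,(\varepsilon^d/T)^{1/(d+m/s)}$$
with probability at least $1/2$.
\end{theorem}

For $\cH^s$ with $m=s(d+2)-d$, the minimax exponent is $d+2$, while that of \SOOP{} is at least $2d+2-d/s$. Their ratio approaches $2$ as $d$ and $s$ grow. This is the largest possible gain over the product form, because $d+p_0<2\max\{d+2,p_d\}$ for every class that has these exponents. The proofs for this section are in Appendix~\ref{app:examples}.

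\appendix

\section{Regret Analysis of \MOOP}\label{app:upper}

\subsection{Decomposition of the Loss}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $I_0g$ be the constant $g(0)$. For $j\ge1$, let $I_jg$ be the piecewise multilinear interpolant of $g$ on the grid of mesh $2^{-j}$. The value $I_jg(z)$ is a convex combination of values of $g$ within distance $2^{-j}$ of $z$. For $j\geq 1$, each partial derivative is a convex combination of difference quotients along grid edges. Hence $\|I_jg-g\|_\infty\le|g|_{2^{-j}}$ and $\mathrm{Lip}(I_jg)\le m2^j|g|_{2^{-j}}$ for all $j\ge0$. With $r=2^{-j}$, the linear operator $K_j=I_{j+1}-I_j$ therefore satisfies
\begin{equation}\label{eq:K}
\|K_jg\|_\infty\le2|g|_r,\qquad\mathrm{Lip}(K_jg)\le3m|g|_r/r.
\end{equation}

Write $f_\theta=f(\theta,\cdot)$. Let $G_{j,0}=\{0\}$. For $i\ge1$, let $G_{j,i}$ be an inclusion-maximal $(2^{-j},2^{-i})$-separated subset of $\cF$ containing $0$. We can choose $\pi_{j,i}(\theta)\in G_{j,i}$ with
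$$|f_\theta-\pi_{j,i}(\theta)|_{2^{-j}}\le2^{-i}.$$
For $i\ge1$ this follows from maximality, and for $i=0$ from $f\in[0,1]$. For $\kappa=(r,a)=(2^{-j},2^{-i})$, define
$$f_\kappa(\theta,\cdot)=K_j\big(\pi_{j,i}(\theta)-\pi_{j,i-1}(\theta)\big).$$
The argument of $K_j$ has seminorm at most $3a$, so \eqref{eq:K} gives (i). Both nets have at most $e^{\cE(r,a)}$ members, which gives (ii). If $\cE(r,a)=0$, then both nets equal $\{0\}$ and the component vanishes. Telescoping in $i$ and then in $j$ yields
$$f_\theta-f(\theta,0)-\sum_{\kappa\in\cK}f_\kappa(\theta,\cdot)=(f_\theta-I_Jf_\theta)+\sum_{j=0}^{J-1}K_j\big(f_\theta-\pi_{j,J}(\theta)\big).$$
The right-hand side has sup norm at most $(L_z+2J)2^{-J}$, which gives (iii).
\end{proof}

\subsection{Number of Deployments and the Clean Event}\label{app:clean}

There are $DJ$ values of $\gamma$, and each has $H_\gamma+1\le2J^2$ depths. Each depth uses at most $2^{\gamma h}n_h\le Q$ deployments and produces one candidate. The total number of deployments is thus at most $4DJ^3Q\le T$.

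Conditionally on the past, the samples in a batch are independent and identically distributed. By Hoeffding's inequality, a fixed section of $f_\kappa$ violates its confidence width on a given batch with probability at most $2e^{-2\cE(r,a)-4J}$. A cross-validation average violates its width with probability at most $2e^{-4J}$. There are at most $T$ batches, at most $J^2$ components, and at most $e^{2\cE(r,a)}$ sections per component. The clean event therefore fails with probability at most $2TJ^2e^{-4J}\le1/T$.

\subsection{Approximation Bounds for Inherited Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Fix $\theta$ and $\kappa=(r,a)$, and abbreviate $\cE=\cE(r,a)$ and $x_l=x_{l,\kappa}(\theta)$. For $l\le h$, the cell of depth $l$ containing $\theta$ belongs to $\cL_l$. Let $\theta_l$ be its center, and let $\mu_l=\mu_{l,\kappa}$ be the mean of $f_\kappa(\theta,\cdot)$ under $\cD(\theta_l)$.

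On the clean event, $x_l$ is the projection of $x_{l-1}$ onto an interval of length $2\zeta_\kappa(n_l)$ that contains $\mu_l$. Hence $|x_l-\mu_l|\le2\zeta_\kappa(n_l)$, and $x_l$ lies between $x_{l-1}$ and $\mu_l$. It follows that $x_h$ lies in the convex hull of $x_l,\mu_{l+1},\dots,\mu_h$ whenever $-1\le l\le h$. For $l=-1$, this gives $|x_h-\mu_h|\le12a$. For $l\ge0$, the centers $\theta_l,\dots,\theta_h$ lie in one cell of depth $l$, so Lemma~\ref{lem:decomp}(i) gives
\begin{equation}\label{eq:clip}
|x_h-\mu_h|\le2\zeta_\kappa(n_l)+\mathbf 1\{l<h\}\,\frac{9ma}{r}\,\omega_l.
\end{equation}

We have $0\le\gamma-\alpha d\le1/J$ and $H_\gamma\le J/(\alpha d)$. Therefore
\begin{equation}\label{eq:gamma}
2^{\gamma l}\le C\,2^{\alpha dl}\qquad\text{for }0\le l\le H_\gamma,
\end{equation}
and $n_l\ge Q2^{-\gamma l}/2\ge cT2^{-\alpha dl}/J^3$. Also $\cE+2J\le4J\cE$ by \eqref{eq:slope}. Thus \eqref{eq:clip} implies
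$$|x_h-\mu_h|\le CJ^2a\left(\sqrt{\cE/T}\;2^{\alpha dl/2}+\mathbf 1\{l<h\}\,(\varepsilon/r)\,2^{-\alpha l}\right).$$
If $\varepsilon/r\le\sqrt{\cE/T}$, we take $l=0$, and the bracket is at most $2\sqrt{\cE/T}$. Otherwise, set $y=(\cE r^2/(T\varepsilon^2))^{1/(d+2)}<1$, and take the largest $l\le h$ with $2^{-\alpha l}\ge y$. Then $l=h$ or $2^{-\alpha l}<2y$, so the bracket is at most $3((\varepsilon/r)^d\cE/T)^{1/(d+2)}$. Together with the bound $12a$, this shows that
$$|x_{h,\kappa}(\theta)-\mu_{h,\kappa}|\le CJ^2a\,\phi(r,\cE)\le CJ^2\Phi.$$

Let $\DPR(\theta_h,\theta)=\bbE_{z\sim\cD(\theta_h)}f(\theta,z)$. By Lemma~\ref{lem:decomp}(iii), it differs from $f(\theta,0)+\sum_\kappa\mu_{h,\kappa}$ by at most $(L_z+2J)/T\le CJ\Phi$. It differs from $\PR(\theta)$ by at most $L_z\omega_h$. Summing the errors of the at most $J^2$ components completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

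The budget and the probability of the clean event were bounded in Appendix~\ref{app:clean}. Assume the clean event, and consider the run with $\gamma=\lceil\alpha dJ\rceil/J$. Let $h\le H_\gamma$ be the largest depth with $\thetaPO\in\bigcup\cL_h$. We claim that $h=H_\gamma$ or $L_z\omega_h<\xi/2$.

Suppose not. By Lemma~\ref{lem:estimate}, the error of $\PRhat_h$ is at most $3L_z\omega_h$. The child containing $\thetaPO$ was rejected, so $\lfloor2^{\gamma(h+1)}\rfloor$ other children have $\inf\PRhat_h\le\PRhat_h(\thetaPO)$. Each of them satisfies
$$\inf\PR\le\PR(\thetaPO)+6L_z\omega_h=\PR(\thetaPO)+6\nu2^{-\alpha(h+1)}.$$
Counting the rejected child, there are more than $2^{\alpha d(h+1)}$ such cells. This contradicts Assumption~\ref{as:dim} and proves the claim.

The candidate recorded at depth $h$ therefore has regret at most
$$2(L_z\omega_h+\xi)+1/T\le3\xi+2L_z\omega_{H_\gamma}+1/T.$$
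Since $2^{\gamma(H_\gamma+1)}>Q$, inequality \eqref{eq:gamma} gives $2^{\alpha dH_\gamma}\ge cQ$. As $\varepsilon^d/Q\le1$,
$$\omega_{H_\gamma}\le C(\varepsilon^d/Q)^{1/d}\le C(\varepsilon^d/Q)^{1/(d+2)}\le CJ^2\Phi.$$
Cross-validation adds at most $2\sqrt{2J/Q}\le CJ^2\Phi$, which proves the high-probability bound. The bound in expectation follows because the regret is at most $1$ and $1/T\le\Phi$. \qed

\section{Analysis of the Lower Bound}\label{app:lower}

\subsection{Instances with a Prescribed Near-Optimality Dimension}\label{app:tree}

We use the following construction twice. Its inputs are a depth $H\ge0$ and a nonempty finite set $\cA\subseteq\cF+\bbR$ of functions with values in $[0,1/2]$.

Let $N_h=2^{\lfloor\alpha dh\rfloor}$. The ratio $N_{h+1}/N_h$ is an integer at most $2^D$. We can therefore select a tree of cells, rooted at $\Theta$, in which each selected cell of depth $h<H$ has $N_{h+1}/N_h$ selected children. Call its $N_H$ cells of depth $H$ \emph{leaves}.

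Choose $H'>\max\{H+2,T\}$ with $2^{\alpha dH'}\ge N_H|\cA|$. In each leaf, take the cell of depth $H'$ that contains the center of the leaf. Place $|\cA|$ distinct \emph{active} decisions in this cell, and let their losses be the members of $\cA$. All other decisions have the constant loss $1$.

This loss satisfies Assumption~\ref{as:loss}. It also satisfies Assumption~\ref{as:dim} under every distribution map. Indeed, $6\nu<1/2$, so only cells with an active decision are counted. Their number is $N_h$ for $h\le H$, is $N_H$ for $H\le h\le H'$, and is at most $N_H|\cA|$ for $h>H'$. In each case it is at most $2^{\alpha dh}$.

For a leaf $\ell$, let $\chi_\ell(\theta)=\min\{1,2^{H+2}\,\mathrm{dist}(\theta,\bbR^D\setminus\ell)\}$. This function vanishes outside $\ell$ and equals $1$ at the active decisions of $\ell$. Given a distribution $P_0$ and distributions $P_\ell$ with $\cW(P_\ell,P_0)\le w$, define
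\begin{equation}\label{eq:map}
\cD(\theta)=P_0+\sum_\ell\chi_\ell(\theta)\,(P_\ell-P_0).
\end{equation}
At most two leaves contribute to $\cD(\theta)-\cD(\theta')$. By Kantorovich--Rubinstein duality,
$$\cW(\cD(\theta),\cD(\theta'))\le2w\min\{1,2^{H+2}\|\theta-\theta'\|\}\le8w2^{\alpha H}\|\theta-\theta'\|^\alpha.$$
Hence Assumption~\ref{as:sens} holds whenever $8w2^{\alpha H}\le\varepsilon$.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Take $\cA=\{1/4\}\cup\{1/4+g:g\in\cG\}$, and call the decisions with the constant loss $1/4$ \emph{safe}. If $\varepsilon\ge8w$, let $H$ be the largest integer with $8w2^{\alpha H}\le\varepsilon$. Otherwise, let $H=0$ and replace $\chi_\ell$ by $1$, so that the map is constant. In both cases $N_H\ge\frac12 16^{-d}\max\{1,(\varepsilon/w)^d\}$. For a small enough $c$, the hypothesis of the lemma gives $m_0T/N_H\le n/4$.

Under the null prior $\bbP_0$, the distributions $P_\ell$ are independent and uniform on $\cV$. Under the prior $\bbP_\ell$, the distribution of leaf $\ell$ is instead uniform on $\cU$. Let $A$ be the event that the output is safe. By Definition~\ref{def:hard}(b), the regret is at least $\Delta$ on $A^c$ under $\bbP_0$, and on $A$ under $\bbP_\ell$.

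Give each leaf $\ell$ a tape of independent samples from $P_\ell$. To generate a sample at $\theta\in\ell$, read the next tape entry with probability $\chi_\ell(\theta)$, and otherwise draw from $P_0$. Let $Y_\ell$ be the number of entries read. Since $\sum_\ell Y_\ell\le m_0T$, some leaf $\ell$ has $\bbE_0Y_\ell\le n/4$, and thus $\bbP_0(Y_\ell>n)\le1/4$.

The event $A\cap\{Y_\ell\le n\}$ is determined by the first $\lfloor n\rfloor$ entries of this tape, together with randomness that is independent of the tape and has the same law under both priors. By Definition~\ref{def:hard}(c),
$$\bbP_\ell(A)\ge\bbP_0(A,\ Y_\ell\le n)-1/4\ge\bbP_0(A)-1/2.$$
Hence $\bbP_0(A^c)\ge1/4$ or $\bbP_\ell(A)\ge1/4$. Some map in the support of these priors therefore has expected regret at least $\Delta/4$.
\end{proof}

\subsection{From Increment Entropy to Hard Pairs}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
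Let $X$ be a maximal $a/(8L_z)$-separated subset, in the sup norm, of $\{(z,z')\in\cZ^2:\|z-z'\|_\infty\le r\}$. Then $|X|\le(1+8L_z/a)^{2m}$. Take an $(r,a)$-separated subset of $\cF$ of size $e^{\cE(r,a)}$. Map each member to its vector of increments over $X$, with entries rounded to the nearest multiple of $a/64$.

Moving a pair of points to $X$ changes an increment of $g-g'$ by at most $a/2$. Any two of the rounded vectors therefore differ by at least $a/4$ in some coordinate. Let $G$ be the set of these vectors.

We now use the counting argument of \citet{alon}, keeping track of two exact values in each coordinate. A \emph{test} is a triple $(x,y^-,y^+)$, where $x\in X$ and $y^\pm$ are multiples of $a/64$ in $[-1,1]$ with $y^+-y^-\ge a/4$. The number $R$ of tests satisfies $\log(4R)\le C\log(2/a)$. A set $G'\subseteq G$ \emph{shatters} a set of tests if, for every choice of one of the two values in each test, some vector of $G'$ takes all the chosen values at the corresponding coordinates. Let $\mathrm{sh}(G')$ be the number of sets shattered by $G'$, including the empty set.

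We claim that $|G'|\ge(4R)^l$ implies $\mathrm{sh}(G')\ge2^l$. This is clear for $l=0$. For $l\ge1$, form at least $|G'|/4$ disjoint pairs of vectors. Each pair realizes the two values of some test. Hence there is a test $(x,y^-,y^+)$ for which both sets $G^\pm=\{v\in G':v_x=y^\pm\}$ have at least $(4R)^{l-1}$ members. A set shattered by $G^+$ or by $G^-$ is shattered by $G'$ and does not involve $x$. If it is shattered by both, then its union with this test is also shattered by $G'$. Thus $\mathrm{sh}(G')\ge\mathrm{sh}(G^+)+\mathrm{sh}(G^-)$, and the claim follows by induction.

Let $k_0\ge1$ be the largest size of a set shattered by $G$. Then $\mathrm{sh}(G)\le(R+1)^{k_0}$. Applying the claim with $l=\lfloor\cE(r,a)/\log(4R)\rfloor$ gives $k_0\ge c\,\cE(r,a)/\log^2(2/a)$.

Write the values of the $i$th test in such a set as $t_i\pm b_i$, where $a/8\le b_i\le1$. Some interval $[b,2b]$ with $b\ge a/8$ contains at least $ck_0/\log(2/a)$ of the $b_i$, and we keep those tests. The rounding error is at most $a/128\le b/16$, which gives \eqref{eq:cube}.
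\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
All increments lie in $[-1/8,1/8]$, so \eqref{eq:cube} gives $|t_i|\le1$ and $b_i\le2/15$. In particular, $k\ge512/b^2\ge28800$. For $v\in[-1,1]^k$, define
\begin{equation}\label{eq:Pv}
P_v=\sum_{i=1}^k\left(\frac{1+v_i}{2k}\,\delta_{z_i^+}+\frac{1-v_i}{2k}\,\delta_{z_i^-}\right).
\end{equation}
For $\sigma\in\{-1,1\}^k$, moving mass within each pair shows that $\cW(P_{\tau\sigma},P_0)\le\tau r$. Let $B=\sum_ib_i\ge kb$ and $\bar g_u=g_u-\bbE_{P_0}g_u$. By \eqref{eq:cube},
\begin{equation}\label{eq:risk}
\left|\frac{2k}{\tau}\,\bbE_{P_{\tau\sigma}}\bar g_u-\sum_i\sigma_it_i+\sum_ib_iu_i\sigma_i\right|\le\frac B{16}.
\end{equation}
Let $\Sigma=\{\sigma:|\sum_i\sigma_it_i|\le B/16\}$. By Chebyshev's inequality, the fraction of sign vectors outside $\Sigma$ is at most $256/(kb^2)\le1/2$. Set $M=\lceil e^{k/64}\rceil$, and draw $u^1,\dots,u^M,v^1,\dots,v^M$ independently and uniformly from $\Sigma$. Let $\cU=(P_{\tau u^j})_{j\le M}$ and $\cV=(P_{\tau v^j})_{j\le M}$.

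\emph{The codes are far apart.} For independent uniform sign vectors $u,v$, Hoeffding's inequality and $\sum_ib_i^2\le2bB$ give $\bbP(\sum_ib_iu_iv_i>B/2)\le e^{-k/16}$. Conditioning both vectors on $\Sigma$ multiplies this bound by at most $4$. Except with probability $4M^2e^{-k/16}\le16e^{-k/32}$, we therefore have
\begin{equation}\label{eq:cross}
\sum_ib_iu_i^jv_i^{j'}\le B/2\qquad\text{for all }j,j'.
\end{equation}

\emph{The mixtures are close.} Let $n'=\lfloor k/(128\tau^2)\rfloor$. We may treat the $2k$ points in \eqref{eq:Pv} as distinct labels, since identifying points cannot increase total variation. Let $\Lambda_\sigma$ be the likelihood ratio of $P_{\tau\sigma}^{\otimes n'}$ with respect to $P_0^{\otimes n'}$. Its second moment under the latter measure is $(1+\tau^2)^{n'}\le e^{k/128}$. For each fixed sample, the variables $\Lambda_{u^j}-\Lambda_{v^j}$ are independent and centered. By Cauchy--Schwarz, the expected total variation distance between the two mixtures is at most
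$$\frac12\left(\bbE\Big(\frac1M\sum_j(\Lambda_{u^j}-\Lambda_{v^j})\Big)^2\right)^{1/2}\le\frac12\sqrt{\frac{2e^{k/128}}{M}}\le e^{-k/256}.$$
Here the expectation is over the codes and a sample from $P_0^{\otimes n'}$. Thus Definition~\ref{def:hard}(c) fails with probability at most $4e^{-k/256}$.

The two failure probabilities sum to less than $1$, so we may fix codes satisfying both \eqref{eq:cross} and (c). By \eqref{eq:risk}, the quantity $(2k/\tau)\,\bbE_P\bar g_{u^j}$ is at most $-7B/8$ for $P=P_{\tau u^j}$, and it is at least $-5B/8$ for every $P\in\cV$. The set
$$\cG=\left\{\bar g_{u^j}+\frac{3\tau B}{8k}:j\le M\right\}$$
therefore satisfies (b) with margin $\tau B/(16k)\ge\tau b/16$. Its members are bounded in absolute value by $1/8+1/20<1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first check the condition of Lemma~\ref{lem:reduction}. Given $r$ and $k$, let $\tau=c_1\phi(r,k)$, $w=\tau r$ and $n=k/(128\tau^2)$. At least one of the inequalities
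$$\tau^2\le(2c_1)^2\,k/T,\qquad\tau^{d+2}\le(2c_1)^{d+2}(\varepsilon/r)^d\,k/T$$
holds. The first gives $n\ge T/(512c_1^2)$, and the second gives $n(\varepsilon/w)^d\ge T/(128(2c_1)^{d+2})$. Hence the condition holds for a small enough constant $c_1\le1$.

Next, take $k=r=1$, and choose $z_1^\pm$ with $g^\circ(z_1^+)-g^\circ(z_1^-)=|g^\circ|_1$. In the notation of \eqref{eq:Pv}, let $\cU=(P_{-\tau})$, $\cV=(P_\tau)$ and $\cG=\{g^\circ-\bbE_{P_0}g^\circ\}$. Comparing each product measure with that of $P_0$ bounds the total variation in (c) by $\sqrt{(1+\tau^2)^n-1}\le\sqrt{e^{1/128}-1}<1/4$. This is a hard pair with $\Delta=\tau|g^\circ|_1/2$, so
\begin{equation}\label{eq:base}
\mathfrak R_T(\cF)\ge c\,\phi(1,1).
\end{equation}

Now fix $r,a$ with $\cE(r,a)>0$. If $a\le1/T$, then $a\,\phi(r,\cE(r,a))\le\phi(1,1)$, and \eqref{eq:base} suffices. Otherwise, take $k$ and $b$ from Lemma~\ref{lem:cube}. Since $\cE(r,a)\le Ck\log^3T$,
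$$a\,\phi(r,\cE(r,a))\le C\,a\,\phi(r,k)\log^{3/2}T.$$
If $kb^2\ge512$, then Lemmas \ref{lem:reduction} and \ref{lem:code} give $\mathfrak R_T(\cF)\ge c\,a\,\phi(r,k)$. If $kb^2<512$, then $ka^2<2^{15}$, and \eqref{eq:slope} gives
$$a\,\phi(r,k)\le\sqrt{\frac{ka^2}{T}}+\left(\frac{(\varepsilon a/r)^dka^2}{T}\right)^{\frac1{d+2}}\le C\,\phi(1,1),$$
so \eqref{eq:base} applies again. Taking the supremum over $r$ and $a$ proves the theorem. \qed

\section{Analysis of the Examples and of \SOOP}\label{app:examples}

\subsection{Proof of Corollary~\ref{cor:poly}}

We have $\Phi\asymp\Psi_0+\Psi_d$, where, with $x=\varepsilon^e/T\le1$,
$$\Psi_e=x^{1/(e+2)}+\sup_{a\le1}\ \min\left\{a,\ \big(x\,a^{e+2}\cE_e(a)\big)^{1/(e+2)}\right\}.$$
By monotonicity, the bound $\cE_e(a)\le Ca^{-p_e}$ holds for all $a\le1$. If $p_e\le e+2$, the supremum is thus at most $Cx^{1/(e+2)}$. If $p_e>e+2$, the first argument of the minimum is at most $x^{1/p_e}$ for $a\le x^{1/p_e}$, and the second is at most $Cx^{1/p_e}$ for larger $a$. Taking $a$ to be a small constant multiple of $x^{1/p_e}$ attains this order. Hence $\Psi_e\asymp x^{1/\max\{e+2,p_e\}}$. \qed

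\subsection{Proof of Proposition~\ref{prop:examples}}

We use two classical bounds on the logarithm of the sup-norm covering number at radius $\eta$, for classes on $[0,1]^m$. It is $O(\eta^{-m/t})$ for a H\"older ball of smoothness $t>0$ \citep{kolmogorov}. It is $O(\eta^{-m/2})$ for uniformly bounded, uniformly Lipschitz convex functions \citep{bronshtein}.

We also use a family of bumps. Fix a $C^\infty$ function $\psi:\bbR^m\to[0,1]$, supported in $(-1/2,1/2)^m$, with $\psi(0)=1$. Divide $\cZ$ into $k=q^m$ equal cubes with centers $y_1,\dots,y_k$. For $S\subseteq[k]=\{1,\dots,k\}$, let
\begin{equation}\label{eq:bumps}
h_S(z)=\frac{\|z\|_2^2}{16m}+\beta q^{-s}\sum_{i\in S}\psi\big(q(z-y_i)\big).
\end{equation}
The derivatives of order $j$ of the second term are $O(\beta q^{j-s})$. For a small enough $\beta=\beta(m,s)\le1/16$, it follows that $h_S\in\cH^s$, and also that $h_S\in\cC$ when $s=2$. Comparing the center of a cube with its boundary gives $|h_S-h_{S'}|_{1/q}\ge\beta q^{-s}$ for $S\ne S'$. For small $a$, take the largest $q$ with $\beta q^{-s}>2a$. In either class,
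\begin{equation}\label{eq:bumplower}
\cE_e(a)\ge q^{e+m}\log2\ge c\,a^{-(e+m)/s}.
\end{equation}

\paragraph{H\"older losses.}
Since $|g|_r\le2\|g\|_\infty$, we have $\cE(r,a)\le Ca^{-m/s}$. This gives $r^{-e}\cE(r,a)\le Ca^{-(e+m)/s}$ for $r\ge a^{1/s}$. By \eqref{eq:slope}, only $r\ge a/(2m)$ matters, so the same bound holds for all $r$ when $s=1$.

For $s>1$, we also have $|g|_r\le mr\max_i\|\partial_ig\|_\infty$. Covering the partial derivatives gives $\cE(r,a)\le C(r/a)^{m/(s-1)}$. The function $r^{-e}(r/a)^{m/(s-1)}$ is monotone in $r$, and its values at $r=a/(2m)$ and $r=a^{1/s}$ are of order $a^{-e}$ and $a^{-(e+m)/s}$. This proves the upper bound on $\cE_e(a)$.

The matching lower bounds come from \eqref{eq:bumplower} and from the two functions $0$ and $z_1/8$, which are $(9a,a)$-separated.

\paragraph{Convex losses: upper bound.}
Bronshtein's bound gives $\cE(r,a)\le Ca^{-m/2}$, which suffices for $r\ge\sqrt a$. The entropy vanishes for $r\le a/2$. We claim that for $r>a/2$,
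\begin{equation}\label{eq:convex}
\cE(r,a)\le C\,(r/a)\,a^{-(m-1)/2}.
\end{equation}
After multiplication by $r^{-e}$, the right-hand side is monotone in $r$. Its values at $r=a/2$ and $r=\sqrt a$ are of order $a^{-e-(m-1)/2}$ and $a^{-(e+m)/2}$, so \eqref{eq:convex} completes the upper bound.

To prove \eqref{eq:convex}, let $\lambda=a/(4mr)$. Let $V\subset[-1,1]$ be a grid containing $\pm1$, with spacing at most $\lambda$ and size at most $Cr/a$. Fix a coordinate $i$, and write $z=(x,y)$ with $x=z_i$. For $g\in\cC$ and $v\in\bbR$, define
$$g_{i,v}(y)=\min_{x\in[0,1]}\{g(x,y)-vx\},\qquad\tilde g_i(x,y)=\max_{v\in V}\{vx+g_{i,v}(y)\}.$$
For $v\in V$, the function $g_{i,v}$ is convex, $1$-Lipschitz and bounded by $2$ on $[0,1]^{m-1}$.

Fix $y$, and take an interior point $x$ at which both $g$ and $\tilde g_i$ are differentiable in $x$. The concave function $v\mapsto vx+g_{i,v}(y)$ is maximized over $\bbR$ at $\partial_xg\in[-1,1]$. Its maximum over $V$ is thus attained at a grid point within $\lambda$ of $\partial_xg$. That grid point is a subgradient of $\tilde g_i(\cdot,y)$ at $x$, so it equals $\partial_x\tilde g_i$. Hence $g-\tilde g_i$ is $\lambda$-Lipschitz in $x$.

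Suppose that $g,g'\in\cC$ satisfy $\|g_{i,v}-g'_{i,v}\|_\infty\le a/(4m)$ for all $i$ and all $v\in V$. Then $\|\tilde g_i-\tilde g'_i\|_\infty\le a/(4m)$. An increment of $g-g'$ along an axis-parallel segment of length at most $r$ is therefore at most $2\lambda r+a/(2m)=a/m$. Changing one coordinate at a time gives $|g-g'|_r\le a$. Now assign to each of the $m|V|$ functions $g_{i,v}$ a nearest member of a cover of radius $a/(8m)$. Distinct members of an $(r,a)$-separated set receive distinct assignments. Bronshtein's bound in dimension $m-1$ gives \eqref{eq:convex}.

\paragraph{Convex losses: lower bound.}
One term comes from \eqref{eq:bumplower}. For the other, take the functions \eqref{eq:bumps} in dimension $m-1$ with $s=2$, and let $\delta=\beta q^{-2}$. The functions
$$G_S(x,y)=\tfrac12\max\{h_S(y)-x,\,0\}$$
belong to $\cC$. If $i\in S\setminus S'$, then $G_S-G_{S'}$ equals $0$ at $(h_S(y_i),y_i)$ and equals $\delta/2$ at $(h_{S'}(y_i),y_i)$. These points are at distance $\delta$. Taking the largest $q$ with $\delta>2a$ gives $\cE_e(a)\ge\delta^{-e}q^{m-1}\log2\ge c\,a^{-e-(m-1)/2}$. \qed

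\subsection{Proof of Theorem~\ref{thm:soop}}

We use four properties of \SOOP, which can be read from \citet[Algorithm 2]{park}.
\begin{enumerate}
\item[(S1)] It explores depth by depth, to depth at most $T$, with at most $T$ deployments. Each explored cell has one representative decision, which is deployed in one batch.
\item[(S2)] The representative of a child minimizes, over that child, the empirical risk on the batch of its parent.
\item[(S3)] The batch of a child is no larger than the batch of its parent.
\item[(S4)] The output is one of the representatives.
\end{enumerate}

\paragraph{The instance.}
Let $\Delta=(\varepsilon^d/T)^{1/(d+m/s)}$. The condition $\varepsilon\ge T^{-s/m}$ gives $\Delta\le\varepsilon$. Take \eqref{eq:bumps} with $q=\lceil2\Delta^{-1/s}\rceil$ and $k=q^m$, and let $a=\beta q^{-s}\ge c\Delta$.

Let $H_1$ be the least depth with $N_{H_1}\ge16m_0T/k$. Let $H$ be the least depth with $N_H\ge4\sum_{h\le H_1}N_h$. Then $H>H_1$ and $2^{\alpha dH}\le C\max\{1,T/k\}$. Consequently,
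$$\eta:=\varepsilon2^{-\alpha H}/8\ \ge\ c\,\varepsilon\min\{1,(k/T)^{1/d}\}\ \ge\ c\Delta.$$
Apply the construction of Appendix~\ref{app:tree} with this $H$. The set $\cA$ consists of the \emph{honest} loss $h_{[k]}$ and the \emph{decoys} $h_{[k]\setminus S}+a/2$ for $|S|\le k/4$. There are finitely many bounded sections, so $\mathfrak C^*(f)<\infty$. At the center $y_i$, the decoy $S$ exceeds the honest loss by $a/2-a\mathbf 1\{i\in S\}$.

Let $P_0$ be uniform on the centers, and let $y_1$ be the center nearest the origin. In \eqref{eq:map}, give one special leaf $\ell$ the distribution $(1-\eta)P_0+\eta\delta_{y_1}$, and give all other leaves $P_0$. Assumption~\ref{as:sens} holds with $w=\eta$.

The quadratic term in \eqref{eq:bumps} has mean at least $1/64$ under $P_0$ and is at most $1/256$ at $y_1$. The honest decision of $\ell$ therefore beats every other honest decision by at least $\eta/128$. In every leaf, a set of at most $k/4$ centers has mass at most $1/4+\eta\le3/8$. Each decoy is thus worse than the honest decision of its leaf by at least $a/8$. It follows that every decision other than the honest decision of $\ell$ has regret at least $c\Delta$.

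\paragraph{The failure of \SOOP.}
Call a cell \emph{heavy} if its batch has more than $k/4$ samples. There are at most $4m_0T/k$ heavy cells. If an explored cell is not heavy, its batch is supported on a set $S$ of at most $k/4$ centers. The decoy $S$ then has strictly smaller empirical risk than the honest loss. Since $H'>T$, every explored cell that contains an honest decision also contains the decoys of the same leaf. By (S2), an honest decision can represent a child only if the parent is heavy.

Run \SOOP{} under the constant map $\cD\equiv P_0$, through the batches of depth $H_1$. \emph{Mark} a leaf if it contains a representative of depth at most $H_1$, or if its ancestor of depth $H_1$ is heavy. The first condition marks at most $\sum_{h\le H_1}N_h\le N_H/4$ leaves. The second marks at most $(4m_0T/k)\,N_H/N_{H_1}\le N_H/4$ leaves. Hence some leaf is unmarked with probability at least $1/2$, and we choose it as the special leaf $\ell$.

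The resulting map agrees with the constant map outside $\ell$. Couple the two runs until the first deployment in $\ell$. When $\ell$ is unmarked, they coincide through depth $H_1$. The honest decision of $\ell$ is then not a representative at any depth up to $H_1$. Moreover, the ancestor of $\ell$ at depth $H_1$ is not heavy, and by (S3) none of its descendants is heavy. The honest decision of $\ell$ is therefore not a representative at a larger depth either. By (S4), it is not returned, and the regret is at least $c\Delta$. \qed

\end{document}
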